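# Which Nodes Bear the Error? An Effective Resistance Law for Distributed ADMM with Node Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed Alternating Direction Method of Multipliers (ADMM) lets the agents of a network minimize a sum of local objectives by exchanging estimates with their neighbors. When every transmitted estimate carries a random error, the iterates settle into a random steady state. For non-quadratic objectives, the known bounds concern the error summed over all nodes, and the gap between them grows with the network. We determine the error of each node. For strongly convex objectives with Lipschitz gradients and log-concave errors, the variance of a node has the order of its degree times its effective resistance to ground, in an electrical network built from the graph and the ADMM parameter. Our upper and lower bounds match up to factors that depend only on the condition number of the objectives and on the ratio of the largest to the smallest degree. The bias is the same at all nodes, and we find its worst-case order. For arbitrary error distributions we obtain the order of the total error. Under the standard choice of the ADMM parameter, it is given by Kemeny's constant of the network.

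**Index Terms**—ADMM algorithm, Consensus optimization, Effective resistance, Node error, Steady state error.

## I. Introduction

Sensor networks, power systems and learning platforms often have to solve an optimization problem whose data is spread over many agents. A basic model for such tasks is the consensus problem

$$\min_{\tilde x\in\mathbb R^n}\ \sum_{i=1}^N f_i(\tilde x),\tag{1}$$

in which agent $i$ knows only the convex function $f_i$ and communicates only with its neighbors. ADMM [1] is a standard method for (1). Its linear convergence for smooth and strongly convex objectives is proved in [2], and the effect of topology on its rate is studied in [3].

In an implementation, the messages are quantized or otherwise perturbed. The steady state of noisy ADMM is analyzed for least squares in [4] and for average consensus in [5], [6]. Errors introduced by unreliable agents are treated in [7]. Closest to the present work, Majzoobi, Lahouti and Shah-Mansouri [8] consider general objectives and an additive random error on each transmitted estimate. They bound the total mean squared steady state error from above and below, and they examine its dependence on the topology by simulation.

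More is known for linear averaging. Its steady state disagreement is expressed through eigenvalues in [9], and through hitting times and Kemeny's constant in [10]. The scaling on tori is found in [11], and the nodes of a linear network are ranked by their variance in [12]. For noisy first-order methods, [13] finds the dependence on topology in the quadratic case, and bounds the general case through the condition number. For decentralized stochastic gradient descent, [14] expands the stationary variance to first order in the step size.

In this work we ask how the error of the algorithm of [8] is divided among the nodes. Each agent acts on its own estimate, yet a bound on the total leaves open that one agent carries nearly all of it. We are not aware of an earlier answer for non-quadratic objectives. We show that the variance of a node is governed by an effective resistance, with constants independent of the network size, the spectral gap, the dimension and the ADMM parameter. The bias is common to all nodes. These results also close the gap in [8]. On a two-dimensional torus, for example, [8] places the average error between orders $1$ and $N$, and we show that its order is $\log N$.

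The usual energy inequality of ADMM controls the effect of one error on all nodes, whereas we need the effect of all errors on one node. We observe that the gradient of an estimate with respect to the past errors, read backward in time, is itself a run of a linear ADMM with time-varying curvature. We then compare this run, path by path, with one of constant curvature.

The resulting covariance bound is an analogue of the Brascamp–Lieb inequality [15], for a steady state whose density is not known. Bounding fluctuations through linearized dynamics is in the spirit of [16]. The comparison step is a sector argument as in [17], and the lower bound uses integration by parts as in [18].

Section II recalls the model and the known bounds. Section III states our results, Section IV evaluates them on specific networks, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

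The network is a connected simple graph with $N\ge2$ nodes and $E$ links. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and the extreme degrees are $d_{\min}$ and $d_{\max}$. Let $D$ and $A$ be the degree and adjacency matrices. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The largest eigenvalue of $D+A$ is denoted by $\lambda_+$ and is at least $\lambda_N$. We stack the local variables into $x\in\mathbb R^{nN}$ and put

$$f(x)=\sum_i f_i(x_i),\qquad W=D\otimes I_n,\qquad L_\pm=(D\pm A)\otimes I_n.$$

---

**Algorithm 1:** Distributed ADMM with node error [8]

Fix $c>0$ and set $\hat x_i^0=\alpha_i^0=0$. For $k=1,2,\dots$, every node $i$:

1. solves $\nabla f_i(x_i^k)+2cd_ix_i^k=c\big(d_i\hat x_i^{k-1}+\sum_{j\in\mathcal N_i}\hat x_j^{k-1}\big)-\alpha_i^{k-1}$ for $x_i^k$;
2. transmits $\hat x_i^k=x_i^k+e_i^k$;
3. sets $\alpha_i^k=\alpha_i^{k-1}+c\big(d_i\hat x_i^k-\sum_{j\in\mathcal N_i}\hat x_j^k\big)$.

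---

Throughout, the entries of all the errors $e_i^k$ are i.i.d., with mean zero and variance $\sigma^2>0$.

**Assumption 1.** Each $f_i$ is $m_f$-strongly convex and has an $M_f$-Lipschitz gradient, where $0<m_f\le M_f$.

Let $K_f=M_f/m_f$, and let $x^*\in\mathbb R^n$ solve (1). The steady state error of node $i$ is

$$\mathcal E_i=\lim_{k\to\infty}\mathbb E\|x_i^k-x^*\|^2.$$

The limit exists by Proposition 1 below. We quote the following result for comparison only.

**Theorem 1.** Let Assumption 1 hold, and let $1/(1+\delta)$ be the contraction factor obtained in [2] for the error-free algorithm. Then

$$\frac{8nEc^2\sigma^2}{(M_f+2cd_{\max})^2}\ \le\ \sum_i\mathcal E_i\ \le\ \frac{4+3\delta}{\delta(m_f+2cd_{\min})}\,2cnE\sigma^2.\tag{2}$$

*Proof:* See [8, Theorems 2 and 3]. ∎

The parameter that maximizes $\delta$ is the default choice for strongly convex objectives in the experiments of [8]. In our notation it is

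$$c^*=\frac{m_f+\sqrt{m_f^2+4M_f^2\lambda_2/\lambda_+}}{2\lambda_2}.\tag{3}$$

At this value, $\delta$ lies between $\lambda_2/((1+K_f)\lambda_+)$ and $\lambda_2/\lambda_+$.

## III. Steady State Error of Individual Nodes

We first split the error of a node into two parts.

**Proposition 1.** Under Assumption 1, $x^k$ converges in distribution, together with its first two moments, to a random vector $x^\infty$. All nodes have the same mean $\bar x=\mathbb Ex_i^\infty$, and

$$\sum_i\mathbb E\nabla f_i(x_i^\infty)=0.\tag{4}$$

*Proof:* See Appendix B. ∎

Consequently

$$\mathcal E_i=V_i+B^2,\qquad V_i=\mathbb E\|x_i^\infty-\bar x\|^2,\qquad B=\|\bar x-x^*\|.$$

To describe the variance $V_i$, define

$$a=\frac{m_f}{cd_{\max}},\qquad b=\frac{M_f}{cd_{\min}},\qquad \kappa=\frac ba=K_f\frac{d_{\max}}{d_{\min}},\qquad R=(L_-+aW)^{-1}.$$

The $i$th diagonal block of $R$ is $R_iI_n$ for a scalar $R_i$. Place a unit conductance on each link, and join each node $j$ to ground by a conductance $ad_j$. Then $R_i$ is the effective resistance between node $i$ and ground. On a regular network, each ground conductance is $m_f/c$.

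We write $X\asymp Y$ if $X/Y$ lies between two positive constants that depend only on $\kappa$.

**Assumption 2.** The entries of the errors have a log-concave density.

This covers Gaussian and Laplace errors, as well as the uniform quantization errors simulated in [8]. Our first theorem bounds the whole covariance matrix, at every iteration.

**Theorem 2.** Under Assumptions 1 and 2, for every $c>0$ and every $k$,

$$\operatorname{Cov}(x^k)\preceq72\,\kappa\,d_{\max}\sigma^2R.\tag{5}$$

In particular, $V_i\le72\,\kappa\,n\sigma^2d_{\max}R_i$. For Gaussian errors, $72$ can be replaced by $6$.

*Proof:* See Appendix C. ∎

*Remark 1.* Since $d_iR_i\le1/a$, the variance of every node stays bounded as the network grows with $c$, $m_f$, $M_f$ and $d_{\max}$ fixed. The errors of many nodes therefore cannot accumulate at one of them, however small the spectral gap is.

*Remark 2.* Let $R_{ij}$ be the effective resistance between $i$ and $j$ in the ungrounded network. The steady state means agree, and grounding only lowers resistances. Hence (5) gives, for every $c$,

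$$\mathbb E\|x_i^\infty-x_j^\infty\|^2\le72\,\kappa\,n\sigma^2d_{\max}R_{ij}.$$

The next theorem shows that the bound on $V_i$ has the right order at every node and for every choice of objectives.

**Theorem 3.** Under Assumptions 1 and 2, for every $c>0$ and every node $i$,

$$V_i\ge2^{-15}\kappa^{-4}\,n\sigma^2d_{\min}R_i.\tag{6}$$

For Gaussian errors, $2^{-15}\kappa^{-4}$ can be replaced by $1/(16\kappa^2)$. Together with Theorem 2, this gives

$$V_i\asymp n\sigma^2d_iR_i.\tag{7}$$

*Proof:* See Appendix D. ∎

By (4), the bias vanishes for quadratic objectives. In general it is controlled by the average standard deviation over the network, and it can be of that order.

**Theorem 4.** Under Assumption 1,

$$B\le\frac{K_f-1}{2}\cdot\frac1N\sum_j\sqrt{V_j}.\tag{8}$$

Suppose also that Assumption 2 holds and $K_f\ge2$. Then there are objectives with the given $m_f$ and $M_f$ for which $B\asymp N^{-1}\sum_j\sqrt{V_j}$, on every network and for every $c$. Hence the worst case over all objectives satisfying Assumption 1 is

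$$\sup_f\mathcal E_i\asymp n\sigma^2d_i\bigg[R_i+\Big(\frac1N\sum_j\sqrt{R_j}\Big)^2\bigg].\tag{9}$$

*Proof:* See Appendix E. ∎

*Remark 3.* In the setting of Remark 1, (5) shows that the network average of the estimates has variance $O(1/N)$. Averaging does not reduce the bias.

For the total error, Assumption 2 can be dropped.

**Theorem 5.** Under Assumption 1, for every error distribution with mean zero and variance $\sigma^2$,

$$\frac{n\sigma^2}{8\kappa}\sum_id_i^2R_i\ \le\ \sum_id_i\mathcal E_i\ \le\ 2\kappa\,n\sigma^2\sum_id_i^2R_i.\tag{10}$$

*Proof:* See Appendix F. ∎

We now specialize to the parameter (3). Let $L^\dagger$ be the pseudoinverse of $L$. Kemeny's constant $\mathcal K$ is the sum of the reciprocals of the nonzero eigenvalues of $D^{-1}L$. Equivalently, it is the mean time that a random walk needs to reach a node drawn from its stationary distribution.

**Corollary 1.** Let Assumption 1 hold and let $c=c^*$. Then

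$$\sum_i\mathcal E_i\asymp n\sigma^2\mathcal K.\tag{11}$$

If Assumption 2 also holds, then

$$V_i\asymp n\sigma^2d_i\Big(L^\dagger_{ii}+\frac1{N\lambda_2}\Big).\tag{12}$$

*Proof:* See Appendix G. ∎

## IV. Evaluation on Specific Networks

In this section we evaluate the bounds analytically, with $K_f$ and $d_{\max}/d_{\min}$ bounded.

We begin with the parameter $c$. Every $R_i$ increases with $c$. If $cd_{\max}\le m_f$, then $a\ge1$ and $d_iR_i\asymp1/a$, so the average error has order $n\sigma^2cd_{\max}/m_f$. It thus vanishes linearly as $c\to0$. In the same limit, the lower bound in (2) is quadratic in $c$, and the upper bound does not tend to zero. This quantifies the benefit of a small $c$ that is observed in [8].

Next, let $a\le1$ and consider a torus of side $\ell$ and fixed dimension. The eigenvalues of $D^{-1}L$ are of order $|j|^2/\ell^2$, where $j$ runs over the integer points of a centered cube of side $\ell$. Averaging $1/(a+\mu)$ over these eigenvalues $\mu$ gives

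$$d_iR_i\asymp\frac1{aN}+\begin{cases}a^{-1/2}&\text{on a ring},\\ \log(2/a)&\text{in dimension two},\\ 1&\text{in dimension three}.\end{cases}$$

At $c=c^*$, the lower and upper bounds in (2), divided by $nN\sigma^2$, have orders $1/d_{\max}$ and $d_{\max}/\lambda_2$. Table I compares them with the true order $\mathcal K/N$.

**Table I.** Order of $\sum_i\mathcal E_i/(nN\sigma^2)$ at $c=c^*$

| Network | Lower bound of [8] | True order | Upper bound of [8] |
|---|---|---|---|
| Complete graph | $1/N$ | $1$ | $1$ |
| 3-D torus | $1$ | $1$ | $N^{2/3}$ |
| 2-D torus | $1$ | $\log N$ | $N$ |
| Complete binary tree | $1$ | $\log N$ | $N$ |
| Ring | $1$ | $N$ | $N^2$ |

Whenever $\lambda_2$ is comparable to the degree, $\mathcal K/N$ has order one. Further links then improve the error by at most a constant factor. This is consistent with the weak dependence on edge density reported in [8].

The complete binary tree shows how the nodes can differ. On a tree, $L^\dagger_{ii}$ is the energy of the flow that carries $1/N$ from $i$ to each node. It therefore equals $\sum_e(N_e/N)^2$, where link $e$ separates $N_e$ nodes from $i$. Each link between $i$ and the root contributes between $1/4$ and $1$. All other links together contribute at most $\sum_{l\ge1}2^l4^{-l}=1$. With the standard estimate $\lambda_2\asymp1/N$, formula (12) becomes

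$$V_i\asymp n\sigma^2\big(1+\operatorname{depth}(i)\big).$$

For quadratic objectives, the error of the root thus stays bounded while that of the leaves grows like $\log N$. For the objectives of Theorem 4, the fluctuations of the deep nodes create a common bias, and the error of the root also grows like $\log N$.

## V. Conclusions

We have determined how the steady state error of distributed ADMM with node error is shared among the nodes. The variance of a node has the order of its degree times its effective resistance to ground. The bias is common to all nodes, and at worst it has the order of the average standard deviation. With the standard parameter, the total error has the order of Kemeny's constant.

Two restrictions remain. Our bounds hold on all connected networks, but they match only when the degree ratio is bounded, so they do not settle networks such as stars. The bounds on individual variances also use log-concavity, and we do not know whether (7) holds for discrete errors. The numerical constants and the powers of $\kappa$ have not been optimized.

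## Appendix A: Auxiliary Results

Since $2W=L_++L_-$, Algorithm 1 is equivalent to

$$\nabla f(x^t)+cL_+(\hat x^t-\hat x^{t-1})+\alpha^t=2cWe^t,\qquad\alpha^t=\alpha^{t-1}+cL_-\hat x^t.\tag{13}$$

Introduce the normalized quantities

$$\xi=W^{1/2}x,\quad\varepsilon=W^{1/2}e,\quad\mathcal L=W^{-1/2}L_-W^{-1/2},\quad G(\xi)=c^{-1}W^{-1/2}\nabla f(W^{-1/2}\xi).$$

The matrix $\mathcal L$ has unit diagonal and spectrum in $[0,2]$. Scalars added to matrices stand for multiples of the identity.

For a sequence $p=(p^1,\dots,p^k)$, put $p^0=y^0=0$ and $y^t=y^{t-1}+p^t$, and define

$$(Zp)^t=(2-\mathcal L)(p^t-p^{t-1})+\mathcal Ly^t.$$

The matrix $Z$ is block lower triangular and block Toeplitz. Its blocks are symmetric, and its diagonal blocks equal $2$. With $G$ applied at each time, the first $k$ iterations read

$$G(\xi)+Z\xi=(2-Z)\varepsilon.\tag{14}$$

Inner products and norms of sequences are summed over time. Let

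$$S_t=\tfrac12\langle p^t,(2-\mathcal L)p^t\rangle+\tfrac12\langle y^t,\mathcal Ly^t\rangle,$$

which is the usual ADMM energy [1], [2]. Convexity of the two quadratic forms gives

$$\langle p^t,(Zp)^t\rangle\ge S_t-S_{t-1},\qquad\text{hence}\qquad\langle p,Zp\rangle\ge0.\tag{15}$$

Call a matrix *admissible* if it is symmetric with spectrum in $[a,b]$. For smooth $f$, the Jacobian of $G$ is admissible. Mollifying the $f_i$ preserves Assumption 1 and approximates $\nabla f$ uniformly, which has two consequences.

- For any $\xi,\xi'$ there is an admissible $H$ with $G(\xi)-G(\xi')=H(\xi-\xi')$, obtained as a limit point of averaged Jacobians.
- For fixed $k$, mollification approximates $x^k$ uniformly in the errors. We may therefore assume that $f$ is smooth when proving inequalities at a fixed iteration.

**Lemma 1.** Let $H$ be admissible, let $h\in[a,b]$, and suppose that

$$\langle p-r,Hp-hr\rangle\le0.\tag{16}$$

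(i) We have $\langle p,Hp\rangle\le\kappa h\|r\|^2$.

(ii) If $h=b$, then $\|p\|\ge\frac34\|r\|$.

(iii) If $h$ is the point of $[a,b]$ nearest to $2$, then $q=(2+H)p$ satisfies

$$\langle q,r\rangle\ge\tfrac12(2+h)\|r\|^2,\qquad\|q\|\le2\kappa(2+h)\|r\|.$$

*Proof:* With $w=Hp/h$, the hypothesis is

$$\langle p,w\rangle+\|r\|^2\le\langle r,p+w\rangle.\tag{17}$$

Put $X=\langle p,w\rangle^{1/2}$. The spectrum of $H/h$ lies in $[1/\kappa,\kappa]$, so $\|p+w\|\le(\kappa^{1/2}+\kappa^{-1/2})X$. Then (17) gives

$$(X-\kappa^{1/2}\|r\|)(X-\kappa^{-1/2}\|r\|)\le0.$$

Thus $X\le\kappa^{1/2}\|r\|$, which is (i), and also $\|p+w\|\le2\kappa\|r\|$.

If $h=b$, then $\langle p,w\rangle\ge\|w\|^2$, and (17) gives

$$\langle r,p\rangle\ge\|r\|^2+\|w\|^2-\|r\|\|w\|\ge\tfrac34\|r\|^2.$$

This proves (ii). If $h=a$, then $\langle p,w\rangle\ge\|p\|^2$, and in the same way $\langle r,w\rangle\ge\frac34\|r\|^2$.

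For (iii), note that $q=2p+hw$ and that $\langle r,p+w\rangle\ge\|r\|^2$. There are three cases.

- If $h=2$, then $q=2(p+w)$.
- If $h<2$, then $h=b$ and $q=h(p+w)+(2-h)p$.
- If $h>2$, then $h=a$ and $q=2(p+w)+(h-2)w$.

In each case the first inequality follows from the bounds above. Since $\langle p,w\rangle\ge0$, we also have $\|q\|\le\max(2,h)\|p+w\|$, which gives the second. ∎

For $h>0$, let $P_0=I,P_1,P_2,\dots$ be the blocks in the first block column of $(2+h)(h+Z)^{-1}$. They are polynomials in $\mathcal L$ and do not depend on $k$. The next lemma is a modal computation of the kind used for linear algorithms in [5], [13].

**Lemma 2.** We have $\sum_{t\ge1}P_t^2=\psi_h(\mathcal L)$, where for $\mu\in[0,2]$

$$\psi_h(\mu)=\frac{8-8\mu+3\mu^2+h\mu}{(h+\mu)(2h+8-3\mu)}\le\frac2{h+\mu}.\tag{18}$$

If $h\ge a$ and $u$ is a coordinate unit vector belonging to node $i$, then

$$\langle u,\psi_h(\mathcal L)u\rangle\ge\frac a{4h}\,d_iR_i.\tag{19}$$

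*Proof:* On the eigenspace of $\mathcal L$ with eigenvalue $\mu$,

$$\sum_{t\ge0}P_t\zeta^t=\frac{c_0(1-\zeta)}{c_0-c_1\zeta+c_2\zeta^2},\qquad c_0=2+h,\quad c_1=h+4-2\mu,\quad c_2=2-\mu.$$

Let $\mu>0$. Then $|c_2|<c_0$ and $c_0\pm c_1+c_2>0$, so the denominator has no zero in the closed unit disc. Let $\gamma_j$ be the lag-$j$ autocorrelation of the coefficients of its reciprocal. The Yule–Walker equations are

$$c_0\gamma_0-c_1\gamma_1+c_2\gamma_2=1/c_0,\qquad(c_0+c_2)\gamma_1=c_1\gamma_0,\qquad c_0\gamma_2-c_1\gamma_1+c_2\gamma_0=0.$$

They give

$$\sum_{t\ge0}P_t^2=2c_0^2(\gamma_0-\gamma_1)=\frac{2c_0^2}{(c_0-c_2)(c_0+c_1+c_2)}=1+\psi_h(\mu).$$

For $\mu=0$ we have $P_t=(2/(2+h))^t$, and the formula holds as well. The inequality in (18) follows from $8-8\mu+3\mu^2\le2(8-3\mu)$ and $h\mu\le4h$.

Let $\nu$ be the spectral measure of $\mathcal L$ at $u$, and put $g=\int(h+\mu)^{-1}d\nu\le1/h$. The mean of $\nu$ is $1$, so

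$$\int\frac{h\mu}{h+\mu}\,d\nu\ge\frac h{h+2}\ge\frac{h^2g}{h+2}.$$

Since $8-8\mu+3\mu^2\ge8/3$, it follows that

$$\int\psi_h\,d\nu\ge\frac{8/3+h^2/(h+2)}{2h+8}\,g\ge\frac g4.$$

The last step is equivalent to $3h^2-2h+8\ge0$. Finally, $g\ge(a/h)\langle u,(a+\mathcal L)^{-1}u\rangle=(a/h)d_iR_i$. ∎

We use two known facts about a centered log-concave variable $X$ of variance one.

- It satisfies the Poincaré inequality $\operatorname{Var}\phi(X)\le12\,\mathbb E\phi'(X)^2$ for locally Lipschitz $\phi$ [19]. The inequality extends to independent copies with the same constant and with $\|\nabla\phi\|^2$ on the right. For a Gaussian variable the constant is $1$.
- Its density is at most $1$ [20, Lemma 5.5].

**Lemma 3.** For such an $X$ and any $\Lambda\ge2$, there are functions $\chi$ and $\tau$ with

$$\mathbb E\chi(X)=0,\qquad\mathbb E\chi(X)^2\le4\Lambda,\qquad0\le\tau\le1,\qquad\mathbb P(\tau(X)\ne1)\le2/\Lambda,$$

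such that $\mathbb E[\chi(X)\phi(X)]=\mathbb E[\tau(X)\phi'(X)]$ for every Lipschitz $\phi$.

*Proof:* Let $\rho$ and $F$ be the density and the distribution function of $X$. The function $Q=\rho\circ F^{-1}$ is at most $1$. It is concave on $(0,1)$, because $Q'=(\log\rho)'\circ F^{-1}$ is nonincreasing. Put

$$J(s)=\min\{Q(s),\Lambda s,\Lambda(1-s)\},\qquad\chi=-J'\circ F,\qquad\tau=(J/Q)\circ F.$$

We have $J=Q$ on $[1/\Lambda,1-1/\Lambda]$, which gives the claims on $\tau$. The function $J$ is concave and vanishes at $0$ and $1$. Hence $\int_0^1J'=0$ and

$$|J'(s)|\le\frac{J(s)}{\min(s,1-s)}\le\min\Big\{\Lambda,\frac1{\min(s,1-s)}\Big\},$$

so that $\int_0^1J'^2\le4\Lambda$. Finally, $(\tau\rho)'=-\chi\rho$, and we integrate by parts. The boundary terms vanish because $\tau\rho\le\Lambda\min(F,1-F)$ and $X$ has finite variance. ∎

## Appendix B: Proof of Proposition 1

Allow any initial state $(\hat x^0,\alpha^0)$ with $\alpha^0$ in the range of $L_-$, and take two runs with the same errors. Write the differences of their $\hat x^t$ and $\alpha^t$ as $W^{-1/2}p^t$ and $cW^{1/2}\mathcal Ly^t$, with $y^t=y^{t-1}+p^t$. Here $p^0$ and $y^0$ need not vanish. By (13), for $t\ge1$,

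$$H_tp^t+(2-\mathcal L)(p^t-p^{t-1})+\mathcal Ly^t=0$$

with $H_t$ admissible. As in (15), this gives $a\|p^t\|^2\le S_{t-1}-S_t$.

The same equation bounds $\mathcal Ly^t$ in terms of $p^t$ and $p^{t-1}$. So there is a deterministic $C$ such that, for $t\ge2$,

$$S_t\le C(\|p^t\|^2+\|p^{t-1}\|^2)\le(C/a)(S_{t-2}-S_t).$$

The distance between the two states is therefore at most $C'\theta^t$ times their initial distance, with deterministic $C'$ and $\theta<1$.

We now use backward iteration [21]. Extend the errors to all integer times, and start from the zero state at time $-k$. The value at time $0$ has the law of $(x^k,\alpha^k)$. The runs started at $-k$ and $-k-1$ differ at time $-k$ by a vector whose second moment is finite and independent of $k$. The values at time $0$ thus form a Cauchy sequence in mean square. This proves the convergence, and the limit does not depend on the initial state.

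Take expectations in (13) and let $t\to\infty$. The second equation gives $L_-\mathbb Ex^\infty=0$, so the means agree. The blocks of $\alpha^t$ sum to zero, so summing the blocks of the first equation gives (4). ∎

## Appendix C: Proof of Theorem 2

Fix $k$ and $z\in\mathbb R^{nN}$. Put $v=W^{-1/2}z$, so that $\langle z,x^k\rangle=\langle v,\xi^k\rangle$.

Differentiating (14) gives

$$\partial\xi/\partial\varepsilon=(\tilde H+Z)^{-1}(2-Z),$$

where $\tilde H$ is block diagonal and contains the Jacobians of $G$ along the trajectory. Since $Z$ is block Toeplitz with symmetric blocks, reversing time turns $Z^T$ into $Z$. Let $H=\operatorname{diag}(H_1,\dots,H_k)$ be $\tilde H$ with time reversed. The gradient of $\langle v,\xi^k\rangle$ with respect to $(\varepsilon^k,\dots,\varepsilon^1)$ is then $q=(2-Z)p$, where

$$(H+Z)p=(v,0,\dots,0).\tag{20}$$

In particular,

$$p^1=(2+H_1)^{-1}v,\qquad q^1=0,\qquad q^t=(2+H_t)p^t\quad(t\ge2).\tag{21}$$

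We claim that, for every error sequence,

$$\|q\|^2\le6\kappa\,\langle v,(a+\mathcal L)^{-1}v\rangle=6\kappa\,\langle z,Rz\rangle.\tag{22}$$

By (21),

$$\|q\|^2\le\max_{\theta\in[a,b]}\frac{(2+\theta)^2}\theta\ \sum_{t\ge2}\langle p^t,H_tp^t\rangle.\tag{23}$$

*Case $b\le2$.* The maximum in (23) is attained at $\theta=a$. Let $r$ solve (20) with $H$ replaced by $a$, so that $r^t=P_{t-1}v/(2+a)$ with $h=a$. Then $Hp-ar=-Z(p-r)$, and (15) yields (16). By Lemma 1(i) and Lemma 2,

$$\|q\|^2\le\kappa(2+a)^2\|r\|^2\le\kappa\,\langle v,(1+\psi_a(\mathcal L))v\rangle.$$

Since $a+\mu\le4$, (18) gives $1+\psi_a(\mu)\le6/(a+\mu)$, and (22) follows.

*Case $b>2$.* Summing (15) over $t\ge2$ and using (20), we get

$$\sum_{t\ge2}\langle p^t,H_tp^t\rangle\le S_1=\|p^1\|^2\le\frac{\|v\|^2}{(2+a)^2}.$$

By convexity, the maximum in (23) is at most $\max\{(2+a)^2/a,\,4b\}\le4\kappa(2+a)$. Thus $\|q\|^2\le4\kappa\|v\|^2/(2+a)$. This implies (22), because $\mathcal L\preceq2$.

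Since $\varepsilon=W^{1/2}e$, we conclude that $\langle z,x^k\rangle$ is a Lipschitz function of the errors, with

$$\operatorname{Lip}\big(\langle z,x^k\rangle\big)^2\le6\kappa\,d_{\max}\langle z,Rz\rangle.\tag{24}$$

The Poincaré inequality, with constant $12\sigma^2$ in general and $\sigma^2$ for Gaussian errors, gives (5). Taking the trace of the $i$th diagonal block and letting $k\to\infty$ bounds $V_i$. ∎

## Appendix D: Proof of Theorem 3

Let $\omega=G(\xi^k)+2\xi^k$. Let $u$ be a coordinate unit vector belonging to node $i$, and put $\Phi=\langle u,\omega\rangle$. By the chain rule, the gradient of $\Phi$ is given by (20) and (21) with $v=(2+H_1)u$. We work with $\omega$ because the first entry $p^1=u$ is then deterministic.

Let $h$ be the point of $[a,b]$ nearest to $2$, and put $r^t=P_{t-1}u$. Then $r^1=p^1$, and $Hp-hr=-Z(p-r)$ at all times $t\ge2$. By (15), condition (16) holds after the first entries of $p$ and $r$ are deleted. We delete the first entries of $p$, $q$ and $r$ from now on. Lemma 1(iii) gives, for every error sequence,

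$$\langle q,r\rangle\ge\tfrac12(2+h)\|r\|^2,\qquad\|q\|\le2\kappa(2+h)\|r\|.\tag{25}$$

The vector $r$ is deterministic, and $\|r\|^2\to\langle u,\psi_h(\mathcal L)u\rangle>0$ as $k\to\infty$.

Index the scalar entries of $(\varepsilon^{k-1},\dots,\varepsilon^1)$ by $l$. They have the form $\sigma_lX_l$, where $\sigma_l^2\ge\sigma^2d_{\min}$ and the $X_l$ are independent, centered and log-concave with variance one. Apply Lemma 3 with $\Lambda=128\kappa^2$, and set

$$Y=\sum_l\frac{r_l}{\sigma_l}\chi(X_l).$$

Then $\mathbb EY=0$ and $\mathbb EY^2\le512\kappa^2\|r\|^2/(\sigma^2d_{\min})$. Integrating by parts in each coordinate and using (25), we obtain

$$\begin{aligned}\mathbb E[\Phi Y]&=\mathbb E\sum_l\tau(X_l)r_lq_l\\&\ge\tfrac12(2+h)\|r\|^2-2\kappa(2+h)\|r\|\Big(\sum_lr_l^2\,\mathbb E(1-\tau(X_l))^2\Big)^{1/2}\\&\ge\Big(\tfrac12-2\kappa\sqrt{2/\Lambda}\Big)(2+h)\|r\|^2=\tfrac14(2+h)\|r\|^2.\end{aligned}$$

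By the Cauchy–Schwarz inequality,

$$\operatorname{Var}\Phi\ge\beta\,\sigma^2d_{\min}(2+h)^2\|r\|^2,\qquad\beta=2^{-13}\kappa^{-2}.\tag{26}$$

For Gaussian errors we take $\chi(X)=X$ and $\tau=1$ instead, and (26) holds with $\beta=1/4$.

The block $\omega_i$ is a $(2+b)$-Lipschitz function of $\xi_i^k=\sqrt{d_i}\,x_i^k$. Its total variance is therefore at most $(2+b)^2d_i$ times that of $x_i^k$. Sum (26) over the $n$ coordinates of node $i$, let $k\to\infty$, and apply (19). This gives

$$V_i\ge\beta\,n\sigma^2d_{\min}\frac{(2+h)^2}{(2+b)^2}\,\frac a{4h}R_i\ge\frac\beta{4\kappa^2}\,n\sigma^2d_{\min}R_i.$$

The last step uses $(2+h)/(2+b)\ge h/b$ and $h\ge a$. ∎

## Appendix E: Proof of Theorem 4

The map $x\mapsto\nabla f_j(x)-\frac12(m_f+M_f)x$ is $\frac12(M_f-m_f)$-Lipschitz. Since $\mathbb Ex_j^\infty=\bar x$, it follows that

$$\|\nabla f_j(\bar x)-\mathbb E\nabla f_j(x_j^\infty)\|\le\tfrac12(M_f-m_f)\sqrt{V_j}.$$

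Strong convexity gives $Nm_fB\le\|\sum_j\nabla f_j(\bar x)\|$. Together with (4), this proves (8).

For the lower bound, give every node the objective

$$f_j(x)=\frac{m_f}2\|x\|^2+\frac{M_f-m_f}2\|x_-\|^2,$$

where $x_-=\max(-x,0)$ entrywise. Then $x^*=0$. The coordinates evolve independently and have the same law, so it suffices to treat $n=1$. Equation (4) reads

$$Nm_f\bar x=(M_f-m_f)\sum_j\mathbb E(x_j^\infty)_-.$$

Hence $\bar x\ge0$, and

$$\mathbb E(x_j^\infty)_-\ge\mathbb E(x_j^\infty-\bar x)_--\bar x=\tfrac12\mathbb E|x_j^\infty-\bar x|-\bar x.$$

Substituting, and using $K_f\ge2$, we find

$$\bar x\ge\frac{1-1/K_f}{2N}\sum_j\mathbb E|x_j^\infty-\bar x|\ge\frac1{4N}\sum_j\mathbb E|x_j^\infty-\bar x|.\tag{27}$$

Let $X=x_j^k-\mathbb Ex_j^k$ and $U_j=72\kappa d_{\max}\sigma^2R_j$. By (24) and the Poincaré inequality,

$$\mathbb EX^2\le U_j,\qquad\operatorname{Var}(X^2)\le4U_j\,\mathbb EX^2.$$

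Thus $\mathbb EX^4\le5U_j\,\mathbb EX^2$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ then gives $\mathbb E|X|\ge\mathbb EX^2/\sqrt{5U_j}$. Letting $k\to\infty$ and using (7), we obtain

$$\mathbb E|x_j^\infty-\bar x|\ge V_j/\sqrt{5U_j}\asymp\sqrt{V_j}.$$

With (27) and (8), this shows that $B\asymp N^{-1}\sum_j\sqrt{V_j}$. Formula (9) follows from $\mathcal E_i=V_i+B^2$, (7) and (8). ∎

## Appendix F: Proof of Theorem 5

By Appendix B, we may start from $\hat x^0=\mathbf 1\otimes x^*$ and $\alpha^0=-\nabla f(\mathbf 1\otimes x^*)$. By (13), the sequence $p^t=W^{1/2}(x^t-\mathbf 1\otimes x^*)$ then satisfies

$$(H+Z)p=(2-Z)\varepsilon$$

for some admissible $H$ that depends on the errors. For $h\in\{a,b\}$, let $r_h=(h+Z)^{-1}(2-Z)\varepsilon$. Then $Hp-hr_h=-Z(p-r_h)$, so (16) holds. Parts (i) and (ii) of Lemma 1 give

$$\tfrac9{16}\|r_b\|^2\le\|p\|^2\le\kappa\|r_a\|^2.\tag{28}$$

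We have $r_h^t=\sum_{s=1}^{t-1}P_s\varepsilon^{t-s}$, and the $\varepsilon^s$ are independent with covariance $\sigma^2W$. Hence $\mathbb E\|r_h^t\|^2\to\sigma^2\operatorname{tr}(W\psi_h(\mathcal L))$. Take expectations in (28), divide by $k$, and let $k\to\infty$. The result is

$$\tfrac9{16}\sigma^2\operatorname{tr}(W\psi_b(\mathcal L))\le\sum_id_i\mathcal E_i\le\kappa\sigma^2\operatorname{tr}(W\psi_a(\mathcal L)).$$

Now (18) and (19) give (10), since $9/64\ge1/8$. ∎

## Appendix G: Proof of Corollary 1

Since $\lambda_2\le\lambda_+$, formula (3) gives $m_f/\lambda_2\le c^*\le2M_f/\lambda_2$. Every ground conductance $ad_j$ therefore lies in $[\lambda_2/(2\kappa),\lambda_2]$. Expanding in the eigenvectors of $L$, we get

$$R_i\asymp\big[(L+\lambda_2)^{-1}\big]_{ii}\asymp L^\dagger_{ii}+\frac1{N\lambda_2}.$$

With (7), this proves (12).

Summing over $i$ gives $\sum_iR_i\asymp\sum_{j\ge2}1/\lambda_j$. By the min–max principle, the $j$th eigenvalue of $D^{-1}L$ lies between $\lambda_j/d_{\max}$ and $\lambda_j/d_{\min}$. Hence $d_{\max}\sum_iR_i\asymp\mathcal K$, and (11) follows from (10). ∎

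## References

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

[4] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links—Part I," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[5] T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista, "Fast consensus by the alternating direction multipliers method," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[6] S. Zhu and B. Chen, "Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers," arXiv:1502.01053.

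[7] Q. Li, B. Kailkhura, R. Goldhahn, P. Ray, and P. K. Varshney, "Robust decentralized learning using ADMM with unreliable agents," arXiv:1710.05241.

[8] L. Majzoobi, F. Lahouti, and V. Shah-Mansouri, "Analysis of distributed ADMM algorithm for consensus optimization in presence of node error," arXiv:1901.02436.

[9] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[10] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036.

[11] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[12] I. Poulakakis, G. F. Young, L. Scardovi, and N. E. Leonard, "Information centrality and ordering of nodes for accuracy in noisy decision-making networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

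[13] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Robustness of accelerated first-order algorithms for strongly convex optimization problems," arXiv:1905.11011.

[14] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[16] A. Naddaf and T. Spencer, "On homogenization and scaling limit of some gradient perturbations of a massless free field," *Commun. Math. Phys.*, vol. 183, 1997.

[17] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Parts I and II," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[18] T. Cacoullos, "On upper and lower bounds for the variance of a function of a random variable," *Ann. Probab.*, vol. 10, 1982.

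[19] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[21] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Rev.*, vol. 41, 1999.
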